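\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Cb}{\mathbf C}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Ah}{\widehat A}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\hvo}{\widehat\vartheta_{\mathrm{oracle}}}

\begin{document}
\title{The wrapping hull and the estimable\\ functions of the volume}
\author{Claude}
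\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The volume of a set from an intersection stable class has a best unbiased
estimator based on a Poisson sample. We ask which \emph{functions} of the volume
can be estimated without bias. The functions having an unbiased estimator with
a finite moment of order $p>1$ at large intensities form a Denjoy--Carleman
class, determined by the bracketing entropy of the sets. For convex and
$r$-convex sets in $\R^d$ it is the Gevrey class of order $(d+1)/(p(d-1))$.
Thus the logarithm of the volume, when the volume is bounded below, has an
unbiased estimator in every dimension. Its variance can be made finite at every
intensity if $d=2$, above a critical intensity if $d=3$, and never if $d\ge4$.
A bump function of the volume has an unbiased estimator of finite variance
exactly when Dudley's entropy condition holds. The construction uses a Newton
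interpolation series whose nodes are chosen by an online learning algorithm.
For convex sets we also give the best estimator in closed form and compute a
critical intensity in the plane.
\end{abstract}

\section{Introduction}

The hull of a random sample is smaller than the set from which the sample was
drawn, and much of the work on volume estimation is concerned with correcting
this bias. \cite{Gayraud} and \cite{Arias} did so by splitting the sample, and
\cite{CDH} by leaving out one point at a time. For a Poisson process of known
intensity $\lambda$ on a convex set, \cite{BR} removed the bias entirely. If
$\Ah$ is the convex hull and $N_\partial$ its number of vertices, then
\[
\hvo=|\Ah|+N_\partial/\lambda
\]
has uniformly minimal variance among unbiased estimators (UMVU).
\cite{Baldin} replaced the convex sets by an arbitrary intersection stable
class. He showed that the wrapping hull, the smallest member of the class
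containing the sample, is a complete sufficient statistic.

Completeness applies to every parameter, so any function $\phi(|A|)$ of the
volume which has an unbiased estimator has a best one. It does not say which
functions these are. Natural candidates are the height $1/|A|$ of the sampling
density, its entropy $\log|A|$, the length scale $|A|^{1/d}$, and smoothed
versions of the indicator that $|A|$ exceeds a threshold. We are not aware of
earlier work on this question.

\subsection{Main results and outline}

We observe a Poisson point process (PPP) of known intensity $\lambda$ on an
unknown member $A$ of a class $\Ab$. Suppose that $2^k$ brackets of volume
$\eps_k$ cover $\Ab$, and that $\Ab$ contains $k$-dimensional hypercubes of the
matching size. We prove that $\phi(|A|)$ has an unbiased estimator with a finite
$p$-th moment if and only if, up to the value of the constant $C$,
\begin{equation}\label{informal}
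|\phi^{(k)}|\lesssim \bigl(C\lambda^{1-1/p}\bigr)^k\,(k/\eps_k)^{k/p}
\qquad\text{as }k\to\infty .
\end{equation}
If $\eps_k$ is of order $k^{1-s}$, this is a Gevrey condition of order $s/p$.
For three of the classes in \cite{Baldin} we find
\begin{itemize}
\item convex sets: $s=(d+1)/(d-1)$;
\item $r$-convex sets: $s=(d+1)/(d-1)$;
\item star-shaped sets with a $\beta$-H\"older boundary: $s=1+\beta/(d-1)$.
\end{itemize}

Section~\ref{SecSetup} states the assumptions. Section~\ref{SecMain} contains
the precise form of \eqref{informal} and its consequences. It also shows that
for these classes the volume itself has no unbiased estimator when the sample
size is fixed, which answers a question in Section~4.1 of \cite{Baldin}.
Section~\ref{SecExplicit} derives the best estimator for convex sets. The
assumptions are verified in Section~\ref{SecClasses}, and
Section~\ref{SecPlane} computes one threshold exactly. The general construction
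is carried out in the Appendix.

\subsubsection{A one-dimensional example}

Let $A=[0,a]$ with $a\le1$, and let $M$ be the largest of the $N$ sample points,
with $M=0$ if $N=0$. For an absolutely continuous $\phi$,
\[
\E\Bigl[\phi(M)+\frac{\phi'(M)}{\lambda}\Ind(N\ge1)\Bigr]
=e^{-\lambda a}\Bigl(\phi(0)+\int_0^a(e^{\lambda t}\phi(t))'\,dt\Bigr)=\phi(a).
\]
This is the familiar calculation for a truncation parameter, cf.\ \cite{Tate}.
One derivative of $\phi$ is used because the boundary can move in one place.
If only $N$ were observed, every estimable $\phi$ would be a power series.
The classes above lie between these two situations. Their boundaries can move
in $k$ places for every $k$, so all derivatives are needed. The room for such
movements shrinks with $k$, so the derivatives may grow quickly.

\subsubsection{Can we estimate $\log|A|$?}

Let $A$ be a convex subset of $[0,1]^d$, $d\ge2$, of volume at least
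$\delta\in(0,1)$. By Corollary~\ref{CorAnalytic}, $\log|A|$ has an unbiased
estimator with a finite moment of any given order $p<(d+1)/(d-1)$, and none
for $p>(d+1)/(d-1)$. At the critical order the answer depends on $\lambda$.
In $\R^3$, therefore, there is $\lambda_c\in(0,\infty)$ such that an unbiased
estimator of finite variance exists for $\lambda>\lambda_c$ and does not exist
for $\lambda<\lambda_c$. The same is true of $1/|A|$ and $|A|^{1/d}$.

\subsection{Relationship to earlier work on unbiased estimation from hulls}

The closest work is that of \cite{LM}, who condition linear and higher order
symmetric statistics on a general Poisson hull. This covers polynomials in the
volume. Identities for exponential functions of the volume appear in
\cite{Beermann} and \cite{Privault}. These papers deal with particular entire
functions. Here we obtain estimators for functions that need not be analytic,
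together with a matching necessary condition.

Several of our tools are borrowed. Hypercubes of sets are standard in minimax
lower bounds, see \cite{Gayraud}. We use them to extract derivatives of $\phi$.
The algorithm in the Appendix is the weighted majority algorithm of \cite{LW},
with abstaining experts as in \cite{FSSW}, and its analysis is a chaining
argument. The Fourier argument in Section~\ref{SecExplicit} follows the
symbolic calculus in Banach algebras, see Chapter~VIII of \cite{Katznelson}.

\section{Poisson point processes, brackets and cubes}\label{SecSetup}

Let $\Eb=[0,1]^d$ with $d\ge2$, and let $\Ab$ be a class of compact subsets of
$\Eb$. Let $Q$ be the finite measure on finite configurations $\xi\subseteq\Eb$
given by
$\int T\,dQ=\sum_{n\ge0}\frac{\lambda^n}{n!}\int_{\Eb^n}T(\{x_1,\dots,x_n\})\,dx$.
For the PPP of intensity $\lambda$ on $A$ we have
\begin{equation}\label{likelihood}
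\E_A[T]=e^{-\lambda|A|}\int T(\xi)\Ind(\xi\subseteq A)\,Q(d\xi).
\end{equation}
Throughout, $J\subseteq[0,1]$ is a compact interval of positive length,
$\Ab_J=\{A\in\Ab:|A|\in J\}$, and $1\le p<\infty$. The real function $\phi$ is
defined on a neighbourhood of $J$, and
\[
\psi(v)=e^{\lambda v}\phi(v).
\]

\begin{definition}
The function $\phi$ is \emph{$p$-estimable on $J$ at intensity $\lambda$} if
there is a statistic $T$ such that $\E_A|T|^p<\infty$ and $\E_A[T]=\phi(|A|)$
for all $A\in\Ab_J$.
\end{definition}

Randomised estimators give nothing more, by Jensen's inequality. Thinning
therefore shows that $p$-estimability persists when $\lambda$ increases.

If $\Ab$ contains $\Eb$ and is closed under intersections, the wrapping hull is
$\Ah=\bigcap\{A\in\Ab:\xi\subseteq A\}$. It is sufficient by
\eqref{likelihood}, and it is complete because the events $\{\Ah\subseteq A\}$
form a generating $\pi$-system \citep[Theorem~3.3]{Baldin}. So if $\Ab_J=\Ab$
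and $T$ is unbiased, then $\E[T\mid\Ah]$ is the only unbiased function of the
hull, and it minimises every convex risk among unbiased estimators.

Existence depends on the size of the class. Fix a positive sequence
$\eps_k\downarrow0$ with $\eps_1\ge1$ and $\eps_k\le\kappa\eps_{2k}$ for some
constant $\kappa$ and all $k\ge1$. A \emph{bracket} is a pair of Borel sets
$L\subseteq U\subseteq\Eb$. It \emph{contains} $A$ if $L\subseteq A\subseteq U$,
and its \emph{gap} is $U\setminus L$.

\begin{assumption}[Brackets]\label{AssB}
For every $k\ge1$ there are at most $2^k$ brackets, with gaps of volume at most
$\eps_k$, such that each $A\in\Ab$ is contained in one of them.
\end{assumption}

A \emph{$k$-cube with base $u$ and edge $h>0$} is a family of sets
\[
A_t=A_0\cup\bigcup_{i=1}^k\{x\in D_i:\ell_i(x)\le t_i\},\qquad t\in[0,h]^k,
\]
where $A_0,D_1,\dots,D_k$ are disjoint Borel sets, $|A_0|=u$, and the Borel
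functions $\ell_i:D_i\to(0,h]$ satisfy $|\{\ell_i\le y\}|=y$ for $0\le y\le h$.
Thus $|A_t|=u+\Sigma t$, where $\Sigma t=t_1+\dots+t_k$.

\begin{assumption}[Cubes at the volume $v$]\label{AssH}
There is $c>0$ with the following property. For every $w>v$ there are
$A^*\in\Ab$ with $|A^*|\le w$, an open interval $W\ni v$ and an integer $k_0$
such that, for all $k\ge k_0$ and $u\in W$, the class $\Ab$ contains a $k$-cube
of subsets of $A^*$ with base $u$ and edge $c\eps_k/k$.
\end{assumption}

Put $\mu_k=(k/\eps_k)^{1/p}$. This sequence increases to infinity, grows at
most polynomially, and satisfies $\mu_{k+1}\le\mu_{2k}\le2\kappa\mu_k$. The
\emph{type} of $\phi$ at $v$ is
\[
\tau_p(\phi,v)=\lim_{\eta\downarrow0}\ \limsup_{k\to\infty}\ \frac1{\mu_k}
\sup_{|u-v|\le\eta}|\phi^{(k)}(u)|^{1/k},
\]
with $\tau_p(\phi,v)=\infty$ if $\phi$ is not $C^\infty$ near $v$. The functions
of finite type at every point form a Denjoy--Carleman class. If
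$|\phi^{(j)}|\le K(R\mu_j)^j$ near $v$ for all $j$, Leibniz's rule gives
$|\psi^{(k)}|\le K'(\lambda+R\mu_k)^k$ there. The same holds with $\phi$ and
$\psi$ exchanged, so
\begin{equation}\label{sametype}
\tau_p(\psi,v)=\tau_p(\phi,v).
\end{equation}

\section{Known intensity: the estimable functions}\label{SecMain}

\begin{theorem}\label{Main}
Let $1\le p<\infty$ and $\lambda>0$.
\begin{itemize}
\item[(i)] Suppose that Assumption~\ref{AssB} holds. There is $c_0>0$, depending
only on $\kappa$, such that $\phi$ is $p$-estimable on $J$ at intensity
$\lambda$ whenever
\[
\tau_p(\phi,v)<c_0\lambda^{1-1/p}\qquad\text{for all }v\in J.
\]
\item[(ii)] Suppose that Assumption~\ref{AssH} holds, with constant $c$, at an
interior point $v$ of $J$. If $\phi$ is $p$-estimable on $J$ at intensity
$\lambda$, then $\phi$ is $C^\infty$ near $v$ and
\[
\tau_p(\phi,v)\le2\kappa c^{-1/p}\lambda^{1-1/p}.
\]
\end{itemize}
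\end{theorem}

\begin{remark}\rm
The two constants do not match, and we determine an exact threshold only in the
example of Section~\ref{SecPlane}. Part (i) concerns existence and gives no
useful bound on the risk. Neither part uses intersection stability, whose role
is to provide a best estimator.
\end{remark}

Part (i) is proved in the Appendix.

\begin{proof}[Proof of (ii)]
Let $T$ be the estimator. Apply Assumption~\ref{AssH} with some $w\in J$,
$w>v$, and shrink $W$ so that $W\subseteq J$. Then $A^*$ and all members of the
cubes belong to $\Ab_J$, and $K=\int|T|^p\Ind(\xi\subseteq A^*)\,dQ$ is finite.

Fix $k\ge k_0$ and $u\in W$, and take the cube with edge $h=c\eps_k/k$. Let
$Q'$ be the restriction of $Q$ to configurations in $A_{(h,\dots,h)}$. For such
a configuration let $M_i(\xi)$ be the maximum of $\ell_i$ on $\xi\cap D_i$, or
$0$ if this set is empty. Then $\xi\subseteq A_t$ if and only if
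$M_i(\xi)\le t_i$ for all $i$. Let $\nu_0$ and $\nu$ be the images of $Q'$ and
of $T\,dQ'$ under $M=(M_1,\dots,M_k)$. By \eqref{likelihood} their distribution
functions are
\[
\nu_0([0,t])=e^{\lambda(u+\Sigma t)},\qquad \nu([0,t])=\psi(u+\Sigma t).
\]
We have $d\nu=g\,d\nu_0$, where $g(M)$ is the conditional expectation of $T$
given $M$, and $\int|g|^p\,d\nu_0\le K$ by Jensen's inequality. On $(0,h)^k$ the
measure $\nu_0$ has Lebesgue density
$\lambda^ke^{\lambda(u+\Sigma t)}\le\lambda^ke^\lambda$. Hence $\nu$ has a
density $f$ there, and
\begin{equation}\label{density}
\int_{(0,h)^k}|f(t)|^p\,dt\le K(\lambda^ke^\lambda)^{p-1}.
\end{equation}

The measure $\nu$ does not charge any hyperplane $\{t_i=y\}$ with $y>0$, so
$\psi$ is continuous on $(u,u+kh)$. In the sense of distributions on $(0,h)^k$,
\[
f(t)=\partial_1\cdots\partial_k\,\psi(u+\Sigma t)=\psi^{(k)}(u+\Sigma t).
\]
Take $\Sigma t$ as the first of $k$ linear coordinates and test against product
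functions. This shows that the distribution $\psi^{(k)}$ is a locally integrable
function on $(u,u+kh)$. Since $u\in W$ and $k\ge k_0$ are arbitrary,
$\psi\in C^\infty(W)$.

Let $W_0\subset W$ be a compact interval with $v$ in its interior. As
$kh=c\eps_k\to0$, for large $k$ we have $W_0-\Sigma t\subseteq W$ for all
$t\in(0,h)^k$. Integrating \eqref{density} over $u\in W$ gives
\[
h^k\int_{W_0}|\psi^{(k)}|^p\le K(\lambda^ke^\lambda)^{p-1},
\quad\text{so that}\quad
\|\psi^{(k)}\|_{L^p(W_0)}\le K'\bigl(c^{-1/p}\lambda^{1-1/p}\mu_k\bigr)^k .
\]
The supremum of $|\psi^{(k)}|$ on $W_0$ is at most a constant times
$\|\psi^{(k)}\|_{L^p(W_0)}+\|\psi^{(k+1)}\|_{L^p(W_0)}$. The claim follows from
$\mu_{k+1}\le2\kappa\mu_k$, $\mu_{k+1}^{1/k}\to1$ and \eqref{sametype}.
\end{proof}

A function is \emph{Gevrey of order $\sigma>0$} if locally
$|\phi^{(k)}|\le R^{k+1}k^{\sigma k}$ for some $R$ and all $k\ge1$. Order $1$
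means real analytic, and functions of order less than $1$ are entire.

\begin{corollary}\label{CorAnalytic}
Let $\eps_k=Ck^{1-s}$ with $s>1$. Suppose that Assumption~\ref{AssB} holds and
that Assumption~\ref{AssH} holds at every point of an open interval $I$.
\begin{itemize}
\item[(a)] Let $p>1$. A function on $I$ is Gevrey of order $s/p$ if and only if,
for every $J\subset I$, it is $p$-estimable on $J$ at all sufficiently large
intensities. For $p=1$ and any intensity, order $s$ is necessary and any smaller
order is sufficient.
\item[(b)] Let $J$ meet $I$, and let $\phi$ be real analytic on an open interval
containing $J$, but not the restriction of an entire function. Then $\phi$ is
$p$-estimable on $J$ at every intensity if $p<s$, and at no intensity if $p>s$.
If $p=s$, there is $\lambda_c\in(0,\infty)$ such that it is $p$-estimable for
$\lambda>\lambda_c$ and not for $\lambda<\lambda_c$.
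\end{itemize}
\end{corollary}

\begin{proof}
Here $\mu_k$ is a multiple of $k^{s/p}$. So Gevrey order $s/p$ means finite
type at every point, and a smaller order implies type zero. The type is upper
semicontinuous in $v$, hence bounded on $J$ if it is finite. This gives (a).
In (b) the Taylor series of $\phi$ has a finite positive radius of convergence
at every point. The type is therefore zero if $p<s$, infinite if $p>s$, and
finite and positive if $p=s$. Apply Theorem~\ref{Main} and the monotonicity in
$\lambda$.
\end{proof}

We next ask whether an unbiased estimator can have mean zero for one range of
volumes without having mean zero for all of them.

\begin{corollary}\label{CorDudley}
Suppose that Assumption~\ref{AssB} holds and that Assumption~\ref{AssH} holds in
the interior of $J$. For every $\lambda>0$ the following are equivalent.
\begin{itemize}
\item[(a)] Some function that is $p$-estimable on $J$ vanishes on a non-empty
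open subinterval of $J$, but not on the whole interior of $J$.
\item[(b)] $\sum_k(\eps_k/k)^{1/p}<\infty$.
\end{itemize}
\end{corollary}

\begin{remark}\rm
The brackets have $L^2$-size at most $\sqrt{\eps_k}$. For $p=2$, condition (b)
is thus the convergence of Dudley's integral
$\int_0^1\sqrt{\log N_{[\,]}(\delta)}\,d\delta$ for the entropy bound of
Assumption~\ref{AssB}. This is the hypothesis of the bracketing central limit
theorem. For convex sets it holds for $d=2$ and fails for $d\ge3$.
\end{remark}

\begin{proof}
If $\sum1/\mu_k=\infty$, the functions with $|\phi^{(k)}|\le R^{k+1}\mu_k^k$ form
a quasi-analytic class by the Denjoy--Carleman theorem
\citep[Theorem~1.3.8]{Hormander}. By Theorem~\ref{Main}(ii), the set where an
estimable $\phi$ vanishes with all its derivatives is then open and closed in
the interior of $J$. So (a) fails.

If $\sum1/\mu_k<\infty$, choose $\delta_j>0$ with
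$\sum_k\min(1/\mu_k,\delta_j)\le2^{-j}$, and put
$a_k=\sum_{j\ge1}\min(1/\mu_k,\delta_j)$ and $a_0=a_1$. This sequence is
non-increasing and summable, and $a_k\mu_k\to\infty$. The convolution of the
uniform densities on the intervals $[0,a_k]$ is a smooth density of compact
support, whose $k$-th derivative is bounded by $2^k/(a_0\cdots a_k)$
\citep[Theorem~1.3.5]{Hormander}. It has type zero, also after an affine change
of variable that moves its support into the interior of $J$. Apply
Theorem~\ref{Main}(i).
\end{proof}

\subsection{The uniform model}

When the number of points is fixed, the cubes rule out even $\phi(v)=v$. The
proof compares polynomial degrees, as in \cite{Halmos}.

\begin{proposition}
If $\Ab$ contains an $(n+1)$-cube with a positive base, then $|A|$ has no
unbiased estimator based on $n$ independent uniform points in $A\in\Ab$.
In particular it has no UMVU estimator.
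\end{proposition}

\begin{proof}
Unbiasedness means that $\int_{A^n}T(x)\,dx=|A|^{n+1}$. Take the alternating sum
of this identity over the sets $A_t$ with $t\in\{0,h\}^{n+1}$. Any $n$ points
miss one of the sets $D_i$, so the left side cancels. The right side equals
$\pm(n+1)!\,h^{n+1}\ne0$.
\end{proof}

\section{An explicit estimator for convex sets}\label{SecExplicit}

Fix a compact convex set $B\subseteq\Eb$, possibly empty. The compact convex
sets $A$ with $B\subseteq A\subseteq\Eb$ form an intersection stable class
$\Cb_B$, with wrapping hull $\Ah=\conv(B\cup\xi)$. Taking $|B|>0$ allows
functions that are singular at zero. Let $N_\partial$ be the number of extreme
points of $\Ah$ outside $B$, and let $s=(d+1)/(d-1)$.

\begin{theorem}\label{Explicit}
Let $\phi$ be Gevrey of order $\sigma<s$ near $[|B|,1]$. Then
\[
\widehat\phi=\sum_{j=0}^{N_\partial}\binom{N_\partial}{j}
\frac{\phi^{(j)}(|\Ah|)}{\lambda^j}
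\]
is an unbiased estimator of $\phi(|A|)$ on $\Cb_B$, and it minimises every convex
risk among unbiased estimators.
\end{theorem}

For $\phi(v)=v$ this is $\hvo$.

\begin{proof}
Let $V_k\subseteq\Eb^k$ consist of the tuples in which no point lies in the
convex hull of $B$ and the other points. Write
$P(x)=\conv(B\cup\{x_1,\dots,x_k\})$. A tuple $x\in V_k$ of sample points lists
the extreme points of $\Ah$ outside $B$ exactly when all other sample points lie
in $P(x)$. The Mecke formula therefore gives, for $F\ge0$,
\begin{equation}\label{Mecke}
\E_A\bigl[F(N_\partial,|\Ah|)\bigr]=e^{-\lambda|A|}\sum_{k\ge0}\frac{\lambda^k}{k!}
\int_{V_k\cap A^k}F(k,|P(x)|)\,e^{\lambda|P(x)|}\,dx .
\end{equation}
With $F=1$ we obtain
\begin{equation}\label{exponential}
e^{z|A|}=\sum_{k\ge0}\frac1{k!}\int_{V_k\cap A^k}z^ke^{z|P(x)|}\,dx
\end{equation}
for $z>0$. Both sides are entire, so \eqref{exponential} holds for all complex
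$z$.

The tuples in $V_k$ are in convex position. By \cite{Barany01}, $k$ uniform
points in a convex body are in convex position with probability at most
$(Ck^{-2/(d-1)})^k$. Hence, with other constants $C$,
\begin{equation}\label{Sylvester}
\frac{|V_k|}{k!}\le(Ck^{-s})^k\quad(k\ge1),\qquad
Z(t):=\sum_{k\ge0}\frac{|V_k|}{k!}t^k\le\exp(Ct^{1/s})\quad(t\ge0).
\end{equation}

We may assume that $\sigma>1$. After multiplication by a Gevrey cut-off function
equal to $1$ near $[|B|,1]$, we can write $\psi(v)=\int e^{itv}\Psi(t)\,dt$ with
$|\Psi(t)|\le C\exp(-c|t|^{1/\sigma})$. Since $\sigma<s$, we have
$\int|\Psi(t)|Z(|t|)\,dt<\infty$. So we may put $z=it$ in \eqref{exponential}
and integrate against $\Psi$. This gives the absolutely convergent expansion
\[
\psi(|A|)=\sum_{k\ge0}\frac1{k!}\int_{V_k\cap A^k}\psi^{(k)}(|P(x)|)\,dx .
\]
As $\psi^{(k)}(v)=\lambda^ke^{\lambda v}\sum_j\binom kj\lambda^{-j}\phi^{(j)}(v)$,
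formula \eqref{Mecke} shows that $\widehat\phi$ is integrable and unbiased. It is
a function of the complete sufficient statistic $\Ah$.
\end{proof}

In dimensions two and three, exact unbiasedness for an analytic $\phi$ does not
affect the rate $\lambda^{-(d+3)/(2d+2)}$ obtained for $\hvo$ by \cite{BR}. The
remainder below is of smaller order than that rate.

\begin{proposition}
Let $d\in\{2,3\}$ and let $\phi$ be real analytic near $[|B|,1]$. As
$\lambda\to\infty$,
\[
\sup_{A\in\Cb_B}\E_A\Bigl[\bigl(\widehat\phi-\phi(|A|)-\phi'(|A|)(\hvo-|A|)\bigr)^2\Bigr]^{1/2}
=O\bigl(\lambda^{-4/(d+1)}\bigr).
\]
\end{proposition}

\begin{proof}
Note that $s\ge2$ and $2/s-2=-4/(d+1)$. Let $\Delta=|A\setminus\Ah|$. By
\eqref{Mecke} and \eqref{Sylvester},
\[
\P_A(N_\partial=k)\le(C\lambda k^{-s})^k,\qquad
\E_A[e^{\lambda\Delta}]\le Z(\lambda)\le\exp(C\lambda^{1/s}).
\]
So $\Delta$ and $N_\partial/\lambda$ are $O(\lambda^{1/s-1})$ in $L^4$. By
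Taylor's formula, the terms $j=0,1$ of $\widehat\phi$ differ from
$\phi(|A|)+\phi'(|A|)(\hvo-|A|)$ by $O(\Delta^2+\Delta N_\partial/\lambda)$, which
is of the required order in $L^2$.

Let $|\phi^{(j)}|\le KR^jj!$ on $[|B|,1]$. On $\{N_\partial=k\}$ the other terms
add up to at most $\rho_k=K\sum_{j=2}^k(Rk/\lambda)^j$ in absolute value. For
$k\le(2C\lambda)^{1/s}$ this is $O(\lambda^{2/s-2})$. For larger $k$ and
$\lambda\ge2CR^2$,
\[
\rho_k^2\,\P_A(N_\partial=k)\le
K^2k^2\max\bigl(C\lambda k^{-s},\,CR^2k^{2-s}/\lambda\bigr)^k\le K^2k^22^{-k}.
\]
The sum over these $k$ is exponentially small in $\lambda^{1/s}$.
\end{proof}

\section{Classes of sets satisfying Assumptions~\ref{AssB} and~\ref{AssH}}
\label{SecClasses}

\subsection{Convex sets}

\begin{lemma}
The compact convex subsets of $\Eb$ satisfy Assumption~\ref{AssB}, and
Assumption~\ref{AssH} at every $v\in(0,1)$, with $\eps_k=Ck^{-2/(d-1)}$.
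\end{lemma}

\begin{proof}
The convex subsets of a bounded set are covered by $\exp(C\eps^{-(d-1)/2})$
brackets with gaps of volume at most $\eps$; see \cite{Bronshtein} and
Corollary~2.7.9 in \cite{VW}. This is Assumption~\ref{AssB}.

Let $K$ be the Minkowski sum of a cube and a small ball, chosen so that $|K|=v$
and $K$ lies in the interior of $\Eb$. Let $K_y$ be its dilate of volume $y$
about its centre. The boundary of $K_y$ contains an open piece of a sphere, on
which a cap of small volume $h$ has diameter of order $h^{1/(d+1)}$. For
$h=c\eps_k/k$ this is a constant times $c^{1/(d+1)}k^{-1/(d-1)}$. So if $c$ is
small, $K_y$ has $k$ disjoint caps $D_1,\dots,D_k$ of volume $h$, cut off by open
half-spaces, for all $y$ near $v$ and all large $k$.

Take $y=u+kh$ and $A_0=K_y\setminus\bigcup D_i$. Let $\ell_i(x)$ be the volume
of the part of $D_i$ between its base and the parallel hyperplane through $x$.
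Each $A_t$ is an intersection of $K_y$ with closed half-spaces. Finally take
$A^*=K_{w'}$ with $w'\in(v,w]$ close to $v$, and take $W$ small.
\end{proof}

If $B$ lies in the interior of $\Eb$ and $v$ is close to $1$, these cubes lie in
$\Cb_B$. Thus Corollary~\ref{CorAnalytic}(b) applies to $\Cb_B$ with $J=[|B|,1]$,
and it describes the moments of $\widehat\phi$.

\subsection{$r$-convex sets}

An $r$-convex subset of $\Eb$ has the form
$A=\{x\in\Eb:\|x-z\|\ge r\text{ for all }z\in F\}$ for some $F\subseteq\R^d$.
Deleting an interior sample point can open a hole in the $r$-convex hull, so the
argument of Section~\ref{SecExplicit} is not available. Theorem~\ref{Main} still
applies.

\begin{lemma}
For fixed $r>0$, the $r$-convex subsets of $\Eb$ satisfy Assumption~\ref{AssB},
and Assumption~\ref{AssH} at every $v\in(0,1)$, with $\eps_k=Ck^{-2/(d-1)}$.
\end{lemma}

\begin{proof}
Convex sets are $r$-convex, so only the brackets are needed. We may assume that
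$F$ lies in the $r$-neighbourhood of $\Eb$. Cover this neighbourhood by $m$ fixed
balls of radius $r/2$. Then $A=A_1\cap\dots\cap A_m$, where $A_i$ is defined by
the part $F_i$ of $F$ in the $i$-th ball.

If $F_i$ is empty, then $A_i=\Eb$. Otherwise move the origin to the centre of the
ball, so that $\|x\|\ge r/2$ on $A_i$. Under the inversion $y=x/\|x\|^2$, the
condition $\|x-z\|\ge r$ becomes
\[
(r^2-\|z\|^2)\|y\|^2+2\langle y,z\rangle\le1,
\]
which describes a ball. Hence
$A_i=\{x\in\Eb:\|x\|\ge r/2,\ x/\|x\|^2\in K\}$ for a compact convex subset $K$
of the ball of radius $2/r$ about the origin. The Jacobian $\|x\|^{2d}$ of
$y\mapsto x$ is bounded for $x\in\Eb$. So brackets for $K$ pull back to brackets
for $A_i$, and the gaps grow by at most a constant factor. Intersecting over $i$
gives at most $(2^k+1)^m$ brackets with gaps of volume $O(k^{-2/(d-1)})$, which
suffices.
\end{proof}

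\subsection{Star-shaped sets with a H\"older boundary}

Fix $0<\beta\le1$ and $H>0$. Consider the sets that are star-shaped about the
centre of $\Eb$, with a radial function $\rho:\mathbb S^{d-1}\to[0,1/2]$
satisfying $|\rho(\theta)-\rho(\theta')|\le H\|\theta-\theta'\|^\beta$. Let $v_1$
be the volume of a ball of radius $1/2$.

\begin{lemma}
This class satisfies Assumption~\ref{AssB}, and Assumption~\ref{AssH} at every
$v\in(0,v_1)$, with $\eps_k=Ck^{-\beta/(d-1)}$.
\end{lemma}

\begin{proof}
The radial functions are covered by $\exp(C\eps^{-(d-1)/\beta})$ balls of radius
$\eps$ in the uniform norm \citep[Theorem~2.7.1, applied in charts]{VW}, and each
ball gives a bracket. For the cubes let $A_0$ be the ball of volume $u$, with
radius $\rho_0$, and use the radial functions
\[
\rho(\theta)=\rho_0+\frac H2\sum_{i=1}^ky_i\,(\delta-\|\theta-\theta_i\|)_+^\beta,
\qquad y\in[0,1]^k .
\]
A bump with $y_i=1$ has volume of order $\delta^{d-1+\beta}$. Choose $\delta$ so
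that this volume equals $c\eps_k/k$. If $c$ is small, there is room for $k$
disjoint bumps $D_i$. Let $\ell_i(x)$ be the volume of the $i$-th bump at the
least $y_i$ for which it contains $x$, and let $A^*$ be a ball of volume slightly
larger than $v$.
\end{proof}

Among these star-shaped classes, only the Lipschitz class in the plane admits an
unbiased estimator of $\log|A|$ with finite variance, and it has a positive
critical intensity.

\section{An illustrative calculation in the plane}\label{SecPlane}

For planar convex sets the critical moment is the third. Its threshold can be
expressed through the expected number of points in the known part of the set.

\begin{proposition}
Let $d=2$, and let $B$ be a closed disc of area $b>0$ in the interior of $\Eb$.
On $\Cb_B$, an unbiased estimator of $\log|A|$ with a finite third absolute
moment exists if $\lambda b>\pi\sqrt2$, and does not exist if
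$\lambda b<\pi\sqrt2$.
\end{proposition}

\begin{proof}
Let $\phi=\log$. By Theorem~\ref{Explicit} and the bound
$\P_A\le e^\lambda\P_{\Eb}$, such an estimator exists if and only if
$\E_{\Eb}|\widehat\phi|^3<\infty$. If $N_\partial=k\ge1$ and $|\Ah|=v$, then
\[
\widehat\phi=\log v+\frac{(-1)^{k-1}(k-1)!}{(\lambda v)^k}
\sum_{i=0}^{k-1}\frac{k}{k-i}\,\frac{(-\lambda v)^i}{i!}.
\]
Since $k/(k-i)\le i+1$, the sum tends to $e^{-\lambda v}$ uniformly in
$v\in[b,1]$. By \eqref{Mecke}, the third moment is finite exactly when
\[
\sum_{k\ge1}k^{-3}\lambda^{-2k}a_k<\infty,\qquad
a_k=(k!)^2\int_{V_k}|P(x)|^{-3k}\,dx .
\]
It remains to show that $a_k^{1/k}\to2\pi^2/b^2$.

Let $q_k(K)$ be the Lebesgue measure of the set of $k$-tuples in convex position
in a planar convex body $K$. \cite{Barany99} proved that
$((k!)^2q_k(K))^{1/k}\to\Omega(K)^3/4$, where $\Omega(K)$ is the largest affine
perimeter of a convex subset of $K$. He also proved that the hull of a uniformly
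chosen such tuple converges in probability, in the Hausdorff metric, to the
unique maximising subset. By the affine isoperimetric inequality,
$\Omega(K)^3/4\le2\pi^2|K|$. For a disc equality holds, and the maximiser is the
disc itself.

Let $\eta>0$. By compactness of $\Cb_B$ there are finitely many convex bodies
$K_j\supseteq B$ such that every $P\in\Cb_B$ lies in some $K_j$ with
$|K_j|\le(1+\eta)|P|$. Therefore
\[
\limsup_k a_k^{1/k}\le\max_j\frac{(1+\eta)^3}{|K_j|^3}\,2\pi^2|K_j|
\le(1+\eta)^3\,\frac{2\pi^2}{b^2}.
\]
Conversely, for small $\eta$ let $K\subseteq\Eb$ be the disc of area $(1+\eta)b$
concentric with $B$. Among the tuples in convex position in $K$, a proportion
tending to one have $B$ in the interior of their hull. These tuples belong to
$V_k$ and satisfy $|P(x)|\le|K|$. Hence $\liminf_k a_k^{1/k}\ge2\pi^2/|K|^2$.
Let $\eta\to0$.
\end{proof}

\appendix
\section{Appendix: proof of Theorem~\ref{Main}(i)}

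Put $C_1=2^{12}e\kappa^{10}$ and $c_0=1/(2C_1)$. By \eqref{sametype} and
compactness, there are a compact interval $J'$ containing $J$ in its interior and
constants $K$ and $R<c_0\lambda^{1-1/p}$ such that
\begin{equation}\label{psibound}
\sup_{J'}|\psi^{(k)}|\le K(R\mu_k)^k\qquad(k\ge1).
\end{equation}
We may assume that $\Ab_J$ is not empty. By \eqref{likelihood} it is enough to
find $T\in L^p(Q)$ with
\begin{equation}\label{goal}
\int T(\xi)\Ind(\xi\subseteq A)\,Q(d\xi)=\psi(|A|)\qquad(A\in\Ab_J).
\end{equation}

\subsection{Guessing the set}

We define a Borel set $G(x_1,\dots,x_k)$ for every finite sequence of points of
$\Eb$. It is the guess for $A$ after the previous guesses have been declared
wrong at $x_1,\dots,x_k$ in turn.

Since $\eps_k\to0$, we can cover $\Ab_J$ by finitely many \emph{coarse} brackets
$(L_1,U_1),\dots,(L_m,U_m)$, each containing a member of $\Ab_J$, with gaps so
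small that every Borel set between $L_i$ and $U_i$ has its volume in $J'$. For
$j\ge0$ let $\mathcal B_j$ be the family given by Assumption~\ref{AssB} with
$k=2^j$. Regard the members of all the $\mathcal B_j$ as distinct
\emph{experts}. At a point $x$ the expert $(L,U)$ votes $1$ if $x\in L$, votes
$0$ if $x\notin U$, and abstains otherwise.

The state of the algorithm consists of an index $i$, initially $1$, and a weight
for each expert, initially $2^{-2^j-j-1}$ on $\mathcal B_j$. The initial weights
add up to at most $1$. The current guess is the union of $L_i$ with the set of
points of $U_i\setminus L_i$ at which the weight voting $1$ is at least the
weight voting $0$. When the guess is declared wrong at $x$, the state changes as
follows.
\begin{itemize}
\item If $x\notin U_i\setminus L_i$, replace $i$ by $\min(i+1,m)$.
\item If $x\in U_i\setminus L_i$, set to zero the weights of the experts whose
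vote at $x$ agrees with the guess, and double the weights of those voting the
other way.
\end{itemize}
The total weight never increases, because the doubled side is not the heavier
one. Every guess has its volume in $J'$, and its indicator is jointly measurable
in the point and in $(x_1,\dots,x_k)$.

Write $G_i=G(x_1,\dots,x_i)$. Call $x\in\Eb^k$ a \emph{mistake sequence} for $A$
if $x_i\in A\triangle G_{i-1}$ for $i=1,\dots,k$.

\begin{lemma}\label{Mistakes}
There are Borel sets $S_k\subseteq\Eb^k$, containing every mistake sequence of
length $k$ for every $A\in\Ab_J$, such that
$|S_k|/k!\le(C_1\mu_k^{-p})^k$ for all large $k$.
\end{lemma}

\begin{proof}
Consider a mistake sequence for $A\in\Ab_J$. The index cannot move past a coarse
bracket containing $A$, so fewer than $m$ steps are of the first kind. An expert
in $\mathcal B_j$ that contains $A$ votes correctly whenever it votes. Its weight
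is never set to zero, and it is doubled at each step of the second kind outside
its gap. Weights are at most $1$, so this happens at most
$2^j+j+1\le2^{j+1}$ times.

Let $n$ satisfy $k<2^n\le2k$. Define $S_k$ as the set of all $x\in\Eb^k$ such
that, for each $j<n$, at most $m+2^{j+1}$ coordinates of $x$ lie outside the gap
$\Gamma_j$ of some member of $\mathcal B_j$. We have just shown that $S_k$
contains the mistake sequences.

There are at most $\prod_{j<n}2^{2^j}\le4^k$ choices of
$\Gamma_0,\dots,\Gamma_{n-1}$. Fix one. For $y\in\Eb$ put
$\gamma(y)=n-\min\{j:y\notin\Gamma_j\}$, with $\gamma(y)=0$ if $y$ lies in all
these gaps. For $l<n$ the set $\{\gamma=l\}$ lies in $\Gamma_{n-l-1}$, so
\[
|\{\gamma=l\}|\le\eps_{2^{n-l-1}}\le\kappa^{l+1}\eps_{2^n}\le\kappa^{l+1}\eps_k .
\]
The last bound also holds for $l=n$, since $1\le\eps_1\le\kappa^n\eps_k$. If $x$
satisfies the condition defining $S_k$ with these gaps, then
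\[
\sum_{i=1}^k\gamma(x_i)\le\sum_{j<n}(n-j)(m+2^{j+1})\le mn^2+2^{n+2}\le9k
\]
for large $k$. There are $\binom{10k}{k}\le2^{10k}$ vectors of $k$ non-negative
integers with sum at most $9k$. For each of them, the set of $x$ for which
$(\gamma(x_i))_{i\le k}$ equals that vector has measure at most
$(\kappa^{10}\eps_k)^k$. Thus $|S_k|\le(2^{12}\kappa^{10}\eps_k)^k$, and
$k!\ge(k/e)^k$ gives the claim.
\end{proof}

\subsection{A Newton series along the mistakes}

For a sequence $x$ and $A\in\Ab_J$ put $a=|A|$, $v_i=|G_i|\in J'$ and
\[
\Pi_k(A;x)=\prod_{i=1}^k\bigl(\Ind_A(x_i)-\Ind_{G_{i-1}}(x_i)\bigr).
\]
This product has modulus at most $1$, and it vanishes unless $x$ is a mistake
sequence for $A$. Let $\psi[v_0,\dots,v_k]$ denote the divided difference, with
repeated nodes allowed. It is continuous in the nodes and bounded in modulus by
$\sup_{J'}|\psi^{(k)}|/k!$. We have
\begin{gather*}
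\psi[v_0,\dots,v_{n-1},a]=\psi[v_0,\dots,v_n]+(a-v_n)\,\psi[v_0,\dots,v_n,a],\\
a-v_n=\int_{\Eb}\bigl(\Ind_A(x_{n+1})-\Ind_{G_n}(x_{n+1})\bigr)\,dx_{n+1},
\end{gather*}
and $v_0,\dots,v_n$ do not depend on $x_{n+1}$. Induction on $n$ gives
\[
\psi(a)=\sum_{k<n}\int_{\Eb^k}\Pi_k(A;x)\,\psi[v_0,\dots,v_k]\,dx
+\int_{\Eb^n}\Pi_n(A;x)\,\psi[v_0,\dots,v_{n-1},a]\,dx .
\]
By \eqref{psibound} and Lemma~\ref{Mistakes}, the last integral is at most
$K(C_1R\mu_n^{1-p})^n$ in modulus for large $n$. This tends to zero, because
$\mu_n^{1-p}\to0$ if $p>1$ and $C_1R<1/2$ if $p=1$. With $f_0=\psi(v_0)$ and
$f_k(x)=\Ind_{S_k}(x)\,\psi[v_0,\dots,v_k]$ we obtain
\begin{equation}\label{Newton}
\psi(|A|)=\sum_{k\ge0}\int_{\Eb^k}\Pi_k(A;x)f_k(x)\,dx\qquad(A\in\Ab_J).
\end{equation}
The functions $f_k$ do not depend on $A$.

\subsection{The estimator}

For $P\subseteq\{1,\dots,k\}$ with $n$ elements define a function on $\Eb^n$ by
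\[
g_{k,P}\bigl((x_i)_{i\in P}\bigr)=\int_{\Eb^{k-n}}f_k(x)
\prod_{i\notin P}\bigl(-\Ind_{G_{i-1}}(x_i)\bigr)\prod_{i\notin P}dx_i .
\]
Expanding $\Pi_k$ shows that the $k$-th term of \eqref{Newton} equals
$\sum_P\int_{A^{\#P}}g_{k,P}$. Let $T_{k,P}(\xi)$ be zero unless $\xi$ has $n$
points. In that case let it be $\lambda^{-n}$ times the sum of $g_{k,P}$ over
the $n!$ orderings of $\xi$. Then
\[
\int T_{k,P}\Ind(\xi\subseteq A)\,dQ=\int_{A^n}g_{k,P},\qquad
\|T_{k,P}\|_{L^p(Q)}\le\Bigl(\frac{n!}{\lambda^n}\Bigr)^{1-1/p}\|g_{k,P}\|_p .
\]
Since $|\Eb|=1$, Jensen's inequality and \eqref{psibound} give
\[
\|g_{k,P}\|_p\le\|f_k\|_p\le K(R\mu_k)^k\,|S_k|^{1/p}/k! .
\]
Moreover $k!/n!\ge(k-n)!\ge e^{-\lambda}\lambda^{k-n}$, so
$n!/\lambda^n\le e^\lambda k!/\lambda^k$. By Lemma~\ref{Mistakes}, for large $k$,
\[
\sum_P\|T_{k,P}\|_{L^p(Q)}
\le2^kKe^\lambda\Bigl(\frac{R\mu_k}{\lambda^{1-1/p}}\Bigr)^k
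\Bigl(\frac{|S_k|}{k!}\Bigr)^{1/p}
\le Ke^\lambda\Bigl(\frac{2C_1R}{\lambda^{1-1/p}}\Bigr)^k .
\]
The ratio is less than $1$ by the choice of $R$. Hence $T=\sum_{k,P}T_{k,P}$
converges absolutely in $L^p(Q)$, and so in $L^1(Q)$. Termwise integration and
\eqref{Newton} give \eqref{goal}. \qed

\end{document}
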